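# Parametric Linear and Quadratic Optimization: Converses to Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elimination by test points turns a parametric linear or quadratic program into a finite case distinction. We prove converses, with bounds on the size of the program. A polynomial-size Boolean circuit that inspects real parameters through the signs of adaptively chosen determinants can be simulated by a single polynomial-size system of linear inequalities, with coefficients affine in the parameters. If the circuit may also guess bits, one obtains exactly the sets defined by parametric quadratic programs of polynomial size. Hence quadratic programming over the reals is complete for digital nondeterminism in the division-free weak Blum–Shub–Smale model, under affine reductions of quasi-polynomial size. For bounded programs with additive parameters and every $r\ge1$, we characterize the value functions attainable with $r$ negative eigenvalues. For rational data we reduce a program to $r$ negative eigenvalues in polynomial time, whenever this is possible at all.

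## 1 Introduction

Eliminating the variables from an optimization problem with parameters leaves a case distinction in the parameters alone. For linear constraints the idea goes back to Fourier. In [Weispfenning] it is carried out with singly exponentially many cases, for linear and for arbitrary quadratic objective functions. The parameters may occur in the constant terms only (*weakly parametric* data) or in all coefficients (*parametric* data). Each case comes with a test point whose coordinates are rational functions of the parameters.

This limits what such programs can express. Our purpose is to determine how much of the remaining room they use. The main results are the following.

1. A single parametric linear system of polynomial size can execute any polynomial-size deterministic computation whose access to the real parameters consists of determinant sign tests or linear feasibility tests. Each test may depend on the outcomes of all earlier ones.
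2. Parametric quadratic programs of polynomial size define exactly the sets accepted by such computations with guessed bits. The objective function $x_1x_2-x_3^2$ always suffices.
3. For bounded weakly parametric programs and $r\ge1$, the only obstruction to a reformulation with $r$ negative eigenvalues is the curvature of the value function. For rational data the reformulation has polynomial size, although the value function may have exponentially many pieces.

Quadratic programming is NP-complete in the Turing model [Vavasis]. Over the reals, [Meer] showed that it needs only guessed bits and is not NP-complete in the weak model of [Koiran]. Result 2 supplies the matching hardness statement, up to a quasi-polynomial loss. We also show that removing this loss from our reductions would settle an open problem about determinantal complexity.

For Boolean inputs, the simulation of circuits by linear programs is classical [Dobkin et al., Valiant 2]. The closest precursor of result 1 that we know is [Oliveira & Pudlák], where certain circuits of monotone linear programming gates are merged into one gate. For real inputs, recent work expresses efficiently solvable linear optimization problems as differences of two small linear programs [Black et al.]. The functions obtained in this way are continuous and piecewise linear, as are those realized in inverse parametric optimization [Hempel et al.]. Ours may be discontinuous, with curved boundaries between the cases. Result 3 is a parametric counterpart of the NP-hardness of one negative eigenvalue [Pardalos & Vavasis].

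The usual encoding of a bit by a number in $[0,1]$ requires a constant that dominates all quantities controlled by the bit. With real parameters no such constant is available, since a tested quantity can be nonzero and arbitrarily small. We therefore represent a statement by a variable that ranges over $[0,\infty)$ if the statement is true and is forced to be $0$ if it is false. Farkas' lemma provides the corresponding variable for the negation.

These are results on expressive power. They do not improve the exponential running time of elimination for nonconvex programs. We also do not show that every small linear system has a small deterministic circuit of determinant tests. The convex case $r=0$ is excluded from result 3.

The paper is organized as follows.

- Section 2 introduces programs and test circuits.
- Section 3 gives the algorithm LINSYS, which translates circuits into linear systems.
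- Section 4 characterizes parametric quadratic programs.
- Section 5 draws the consequences for complexity over the reals.
- Section 6 treats weakly parametric quadratic programs.
- Section 7 contains examples.

## 2 Programs and test circuits

Let $u=(u_1,\dots,u_p)$ be real **parameters**. An **affine form** is a real polynomial of degree at most one in $u$. A **parametric system** is a system $A(u)x\ge b(u)$ whose entries are affine forms. Equations and bounds on absolute values abbreviate pairs of inequalities.

A **parametric program** consists of such a system and an objective function $q(u,x)$ of degree at most two in $x$, again with affine forms as coefficients. It is **linear** if $q$ has degree at most one in $x$. Its **size** is the total number of parameters, variables and constraints. Its **value function** is
$$\varphi(u)=\inf\{\,q(u,x)\mid A(u)x\ge b(u)\,\}\in\mathbf R\cup\{\pm\infty\}.$$
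A finite infimum is always attained [Frank & Wolfe]. The program **defines** the set
$$\{u\mid\varphi(u)\le0\}=\{u\mid\exists x\,(A(u)x\ge b(u)\wedge q(u,x)\le0)\}.$$
A system defines the set of those $u$ for which it is solvable.

A **switched form** in bits $\beta_1,\dots,\beta_j$ is an expression $a_0(u)+\sum_i\beta_ia_i(u)$ with affine forms $a_i$. A **test circuit** is a sequence of gates $\beta_1,\dots,\beta_k$ with values in $\{0,1\}$. Each gate $\beta_j$ is of one of three kinds.

- A **guess** may take either value.
- A **determinant test** has $\beta_j=1$ iff $\det M_j>0$.
- A **feasibility test** has $\beta_j=1$ iff $A_jx\ge a_j$ is solvable.

Here the entries of $M_j,A_j,a_j$ are switched forms in $\beta_1,\dots,\beta_{j-1}$. The circuit **accepts** $u$ if $\beta_k=1$ for some choice of the guesses. It is **deterministic** if it has no guesses and **determinantal** if it has no feasibility tests. Its size is $p+k$ plus the number of all matrix and vector entries.

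The test $2-\beta_i-\beta_j>0$ is a NAND gate, so all Boolean computations are available. In particular, a circuit may compute the binary digits of a matrix of integer affine forms and then test its determinant.

A **path program**, also called an algebraic branching program, is an acyclic directed graph with a source and a sink, whose edges are labelled by switched forms. Its value is the sum, over all paths from source to sink, of the products of the labels. Parallel and series composition give sums and products, and the sizes add. We use two standard facts, both effective in polynomial time.

- The determinant of order $n$ has a path program of size $n^{O(1)}$ whose labels are, up to sign, matrix entries or $1$ [Mahajan & Vinay].
- The value of a path program of size $N$ is a determinant of order $O(N)$ whose entries are integer affine combinations of the labels [Valiant 1].

Given a path program with value $f$, take a variable $\xi_v$ for each vertex. For every $v$ other than the source, impose
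$$\xi_v=\sum_{e:\,v'\to v}\operatorname{label}(e)\,\xi_{v'}.$$
These linear equations have a unique solution for each value $x$ at the source, and the value $y$ at the sink is then $fx$. We abbreviate them by $y=f*x$.

Thus $f>0$ holds iff the system $x\ge0$, $y=f*x$, $y\ge1$ is solvable. Every determinant test can therefore be replaced by a feasibility test of polynomial size.

## 3 Linear programs for parametric data

**Theorem 3.1 (Simulation by one linear system)** *Let $\mathcal C$ be a deterministic test circuit of size $N$.*

1. *The set accepted by $\mathcal C$ is defined by a parametric system of size $N^{O(1)}$.*
2. *Let $f$ and $g$ be given by path programs of size at most $N$ in $u$ and the gates of $\mathcal C$. Then there is a parametric system of size $N^{O(1)}$ with a distinguished variable $v$ and the following property. It is unsolvable if $u$ is rejected. If $u$ is accepted, the feasible values of $v$ are exactly the solutions of $gv=f$.*

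*For rational data both systems can be computed in polynomial time.*

The theorem rests on the following algorithm. We allow guesses, for use in the next section.

**Algorithm LINSYS**

**Input:** A test circuit with gates $\beta_1,\dots,\beta_k$.

**Output:** A homogeneous parametric system $\Sigma$ of polynomial size, containing variables $r_j^0,r_j^1\ge0$ for $1\le j\le k$. Fix $u$ and the guesses, and let $\beta_j$ be the resulting values of the gates. Call a solution of $\Sigma$ *faithful* if $r_j^{1-\beta_j}=0$ for every guess $\beta_j$. Then:

(i) Every faithful solution has $r_j^{1-\beta_j}=0$ for all $j$.

(ii) Some faithful solution has $r_j^{\beta_j}>0$ for all $j$.

(iii) A solution remains a solution when a variable $r_j^0$ or $r_j^1$ belonging to a guess is increased.

**begin**

1. Replace all determinant tests by feasibility tests, and let $\Sigma$ be empty.
2. For $j=1,\dots,k$, add $r_j^0\ge0$ and $r_j^1\ge0$ to $\Sigma$. If $\beta_j$ tests $A_jx\ge a_j$, also perform steps 3 and 4.
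3. With new vectors of variables $x$ and $y$, form the constraints
$$A_jx\ge r_j^1a_j,\qquad y\ge0,\qquad y^TA_j=0,\qquad y^Ta_j\ge r_j^0. \tag{1}$$
4. Expand the switched forms in (1). Replace each product $\beta_i\xi$ of a bit and a variable by a new variable $[i\xi]$. Add the resulting constraints to $\Sigma$, together with
$$\big|[i\xi]\big|\le r_i^1,\qquad \big|\xi-[i\xi]\big|\le r_i^0. \tag{2}$$

**end**

**Correctness.** No bits remain after step 4. So $\Sigma$ is a homogeneous parametric system, and its size is polynomial. Apart from their sign conditions, the variables of a guess occur only on the right-hand sides of (2). This proves (iii).

We prove (i) and (ii) by induction over the gates. Both steps are trivial for a guess, so let $\beta_j$ be a test.

Consider a faithful solution. By induction $r_i^{1-\beta_i}=0$ for $i<j$, so (2) forces $[i\xi]=\beta_i\xi$. Hence (1) holds with the true values of $A_j$ and $a_j$. If $\beta_j=0$, then $r_j^1=0$, since otherwise $x/r_j^1$ would solve the tested system. If $\beta_j=1$, let $\bar x$ solve the tested system. Then
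$$r_j^0\le y^Ta_j\le y^TA_j\bar x=0.$$
This proves (i).

For (ii) we first satisfy (1). If $\beta_j=1$, take $x=\bar x$, $r_j^1=1$, $y=0$ and $r_j^0=0$. If $\beta_j=0$, Farkas' lemma gives $y\ge0$ with $y^TA_j=0$ and $y^Ta_j=1$. Take this $y$, together with $r_j^0=1$, $x=0$ and $r_j^1=0$. In both cases put $[i\xi]=\beta_i\xi$.

The constraints (2) now require only that $r_i^{\beta_i}\ge|\xi|$ for finitely many numbers $\xi$ and indices $i<j$. By induction, the constraints of the earlier gates have a faithful solution with all $r_i^{\beta_i}>0$. They are homogeneous and contain none of the variables just chosen. A sufficiently large multiple of that solution therefore satisfies (2) as well. $\square$

**Proof of Theorem 3.1.** Without guesses, every solution is faithful. By (i), (ii) and homogeneity, $\Sigma$ together with $r_k^1\ge1$ is solvable iff $\beta_k=1$. This proves part 1.

For part 2, add further
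$$\xi_0=1,\qquad y=f*\xi_0,\qquad y=g*v,$$
and remove the bits as in step 4. By (i), every solution satisfies $gv=f$. Conversely, let $u$ be accepted and $gv=f$. These equations then have a solution, and a large multiple of the solution in (ii) satisfies all other constraints. $\square$

**Remarks**

(i) If $g\neq0$ at all accepted points, minimizing $v$ gives a linear program whose value there is $f/g$.

(ii) The scaling factors in the proof depend on $u$ and can be arbitrarily large. They occur only in the solutions, so the construction never has to estimate them.

## 4 Quadratic programs for parametric data

**Theorem 4.1 (Characterization of parametric quadratic programs)**

1. *A set accepted by a test circuit of size $N$ is defined by a parametric program of size $N^{O(1)}$ with objective function $x_1x_2-x_3^2$.*
2. *A set defined by a parametric program of size $N$ is accepted by a determinantal test circuit of size $N^{O(1)}$.*

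*For rational data both translations take polynomial time.*

We need two lemmas. The first is a homogeneous version of the device used in [Pardalos & Vavasis] and [Matsui]. Let $G_\ell$ be the cone given by $h\ge0$ and
$$0\le z_i\le h\quad(1\le i\le\ell),\qquad \max(0,\,z_i+z_j-h)\le y_{ij}\le h\quad(i<j).$$
Define the linear functions
$$T=\sum_i9^iz_i,\qquad L=\sum_i81^iz_i+2\sum_{i<j}9^{i+j}y_{ij}.$$

**Lemma 4.2** *On $G_\ell$ we have*
$$hL-T^2\ \ge\ h\sum_j\min(z_j,\,h-z_j).$$
*If all $z_i\in\{0,h\}$, then the choice $y_{ij}=\min(z_i,z_j)$ gives a point of $G_\ell$ with $hL-T^2=0$.*

**Proof.** The case $h=0$ is trivial, so by homogeneity let $h=1$. Then
$$L-T^2=\sum_j81^jz_j(1-z_j)+2\sum_{i<j}9^{i+j}(y_{ij}-z_iz_j),$$
which gives the second assertion.

Put $d_j=\min(z_j,1-z_j)$. The number $y_{ij}-z_iz_j$ is at least $-z_iz_j$ and at least $-(1-z_i)(1-z_j)$. Hence it is at least $-d_j$. Moreover $z_j(1-z_j)\ge d_j/2$ and $\sum_{i<j}9^i\le9^j/8$. Therefore
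$$L-T^2\ge\sum_j81^j\left(\tfrac12-\tfrac14\right)d_j\ge\sum_jd_j.\qquad\square$$

The second lemma describes the test points of [Weispfenning] by linear systems. The argument is standard; compare [Vavasis].

**Lemma 4.3** *Let $Ax\ge b$ describe a nonempty polytope, and let $q(x)=\frac12x^THx+c^Tx+c_0$ with $H$ symmetric. There is a diagonal $0/1$ matrix $B$ such that the system*
$$\begin{pmatrix}H&A^TB\\ BA&I-B\end{pmatrix}\begin{pmatrix}x\\ \lambda\end{pmatrix}=\begin{pmatrix}-c\\ Bb\end{pmatrix} \tag{3}$$
*is nonsingular and its solution $x$ minimizes $q$ on the polytope.*

**Proof.** Choose a minimizer $x$ in the relative interior of a face of least possible dimension. Let $V$ be the direction space of this face. The gradient at $x$ is orthogonal to $V$, and $H$ is positive semidefinite on $V$. If $d^THd=0$ for some nonzero $d\in V$, then $q$ is constant on the line through $x$ in direction $d$. This line meets a smaller face, a contradiction. So $H$ is positive definite on $V$.

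Let $B$ select a basis of the rows that are tight at $x$. Then $\ker BA=V$, and $x$ extends to a solution of (3). A solution $(d,\lambda)$ of the homogeneous system has $d\in V$ and $d^THd=0$, so $d=0$. The selected rows are independent, so $\lambda=0$ too. $\square$

**Proof of Theorem 4.1.** *Part 1.* Suppose the circuit has $\ell$ guesses. Take the output $\Sigma$ of LINSYS, the constraint $r_k^1\ge1$, and the cone $G_\ell$. If $\beta_j$ is the $i$-th guess, impose
$$r_j^1=z_i,\qquad r_j^0=h-z_i.$$
Finally put $x_1=h$, $x_2=L$ and $x_3=T$.

Let a feasible point have objective value at most $0$. By Lemma 4.2, for each guess one of $r_j^0,r_j^1$ vanishes. So the point is faithful for some choice of the guesses. By (i) and $r_k^1\ge1$, this choice leads to acceptance.

Conversely, fix accepting guesses. Take a solution as in (ii), scaled so that $r_k^1\ge1$. By (iii), we may raise the variables $r_j^{\beta_j}$ of all guesses to a common value $h$. Lemma 4.2 then gives a feasible point with objective value $0$.

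*Part 2.* Add the constraints $|x_i|\le\omega$ with an indeterminate $\omega$, and write the enlarged system as $Ax\ge b+\omega e$.

The circuit guesses the diagonal of $B$. Let $D$ be the determinant of (3) for the enlarged system. By Cramer's rule, its solution satisfies
$$Dx=X^0+\omega X^1,$$
where $D$ and the coordinates of $X^0$ and $X^1$ are determinants with switched entries.

The circuit tests that $D^2>0$, and that for all sufficiently large $\omega$
$$D^2(Ax-b-\omega e)\ge0,\qquad D^2q(u,x)\le0. \tag{4}$$
The left-hand sides are polynomials of degree at most two in $\omega$. Their coefficients are sums of polynomially many products, each consisting of two determinants and an affine form. So the coefficients have path programs of polynomial size. The truth of (4) for large $\omega$ is a simple Boolean function of their signs. Hence the circuit is determinantal and has polynomial size.

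If the circuit accepts, a large real $\omega$ yields a feasible $x$ with $q(u,x)\le0$. Conversely, suppose such an $x$ exists. By Lemma 4.3, for every large real $\omega$ some $B$ satisfies $D\neq0$ and (4). One of the finitely many matrices $B$ does so for arbitrarily large $\omega$, and hence for all large $\omega$. $\square$

Without a bound on the size, the difference between linear and quadratic objective functions disappears.

**Corollary 4.4** *For $\varphi:\mathbf R^p\to\mathbf R\cup\{\pm\infty\}$ the following are equivalent.*

(a) *$\varphi$ is the value function of a parametric linear program.*

(b) *$\varphi$ is the value function of a parametric program.*

(c) *$\mathbf R^p$ has a finite partition into semialgebraic sets, on each of which $\varphi$ is $+\infty$, or $-\infty$, or a rational function with nonvanishing denominator.*

**Proof.** Clearly (a) implies (b).

Assume (b), and let $\varphi(u)$ be finite. Since the infimum is attained, the preceding argument gives a matrix $B$ with $D\ne0$ and
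$$q\big(u,(X^0+\omega X^1)/D\big)=\varphi(u)$$
for infinitely many $\omega$. This identity then holds for $\omega=0$ too. So $\varphi(u)$ is the value of one of finitely many rational functions. Since $\varphi$ is semialgebraic by Tarski's theorem, (c) follows.

Assume (c). A deterministic circuit can compute the indicator bits $\beta_i$ of the parts and reject where $\varphi=+\infty$. Let $\varphi=f_i/g_i$ on the parts where it is finite, and put $f_i=g_i=0$ on the others. Apply Theorem 3.1 with $f=\sum\beta_if_i$ and $g=\sum\beta_ig_i$, and minimize $v$. $\square$

**Remark.** Take all coefficients of a quadratic program as parameters, and apply both parts of Theorem 4.1 in turn. This gives an affine map of polynomial size from arbitrary real instances to instances with objective function $x_1x_2-x_3^2$. The map preserves the answer to the question whether the infimum is at most $0$.

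## 5 Complexity and comparison with the weak model

Consider machines in the sense of [Blum et al.], with operations $+,-,\times$, sign tests, and finitely many real constants $\alpha$. Along each computation path, every register holds an integer polynomial in the input and in $\alpha$. Call the machine **weak** if its running time, the degrees of these polynomials, and the bit lengths of their coefficients are polynomially bounded in the input dimension. This is polynomial time in the model of [Koiran], with division omitted.

Let $\mathrm P_W$ be the class of sets decided by weak machines. Let $\mathrm{DNP}_W$ be the class accepted by weak machines that may guess polynomially many bits; compare [Cucker & Matamala]. Let $\mathrm{QP}$ be the set of real quadratic programs with infimum at most $0$.

**Theorem 5.1 (Completeness)**

1. *$\mathrm{QP}\in\mathrm{DNP}_W$.*
2. *If $S\in\mathrm{DNP}_W$, then $S\cap\mathbf R^p$ is defined by a parametric program of size $p^{O(\log p)}$ with objective function $x_1x_2-x_3^2$.*
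3. *If $S\in\mathrm P_W$, then $S\cap\mathbf R^p$ is defined by a parametric system of size $p^{O(\log p)}$.*

*In parts 2 and 3 the coefficients are integer affine forms in $u$ and the machine constants. They can be computed from $p$ in time $p^{O(\log p)}$.*

**Proof.** Part 1 is essentially due to [Meer]. It also follows from part 2 of Theorem 4.1, since a weak machine can evaluate the path programs that occur there.

For parts 2 and 3 it suffices, by Theorems 3.1 and 4.1, to simulate the machine by a test circuit of size $p^{O(\log p)}$ with the same guesses. The Boolean part of the circuit follows the control of the machine and records the straight-line program executed so far. At each sign test it converts this program into a path program. We use degree halving, as in [Hyafil].

Split every intermediate result into its homogeneous components in $(u,\alpha)$. There are polynomially many components. Those of degree $0$ are integers of polynomial length, and we compute them explicitly.

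A component of degree $e\ge1$ is either a variable or a sum of polynomially many terms $\lambda g$. Here $g$ is an earlier component of degree between $1$ and $e$, and $\lambda$ is an integer or an earlier component of degree at most $e/2$. Indeed, in each term of a product we take the factor of smaller degree as $\lambda$.

Make the components of degrees $1,\dots,e$ the vertices of a graph. Join the source to each variable by an edge labelled with that variable. For each term $\lambda g$, draw an edge labelled $\lambda$ from $g$ to the component containing the term. The sum over the paths from the source to a component then equals that component. Now replace each edge whose label $\lambda$ has positive degree by a path program for $\lambda$, constructed recursively. The resulting size $E(e)$ satisfies
$$E(e)\le p^{O(1)}E(\lfloor e/2\rfloor),\qquad E(0)=1.$$
Since $e\le p^{O(1)}$, we get $E(e)\le p^{O(\log p)}$. The construction takes time polynomial in this bound.

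Convert the path program into a matrix of integer affine forms in $(u,\alpha)$, padded to a fixed order and bit length. Its binary digits are values of earlier gates, so its entries are switched forms. Determinant tests now give the sign required by the machine. $\square$

The quasi-polynomial loss comes from the passage from straight-line programs to determinants. The next theorem shows that this passage cannot be avoided. Let $\operatorname{dc}(f)$ be the least order of a matrix of affine forms with determinant $f$.

**Theorem 5.2 (Programs and determinantal complexity)** *Let $f\in\mathbf R[u_1,\dots,u_p]$.*

1. *$f$ is the value function of a parametric linear program of size $(p+\operatorname{dc}(f))^{O(1)}$.*
2. *If $\{(u,y)\mid y\ge f(u)\}$ is defined by a parametric program of size $N$, then $\operatorname{dc}(f)\le N^{O(1)}$. The same bound holds if $f$ is the value function of such a program.*

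**Proof.** Part 1 is Theorem 3.1 with $g=1$ and a circuit that always accepts.

For part 2, apply Theorem 4.1 and substitute all possible values for the bits. The set is then a Boolean combination of sign conditions on finitely many nonzero polynomials in $(u,y)$. Each of them has a path program of size $N^{O(1)}$.

At every boundary point $(u,f(u))$ one of these polynomials vanishes. So their product vanishes identically after the substitution $y=f(u)$. Hence $y-f$ divides one of them.

By [Sinhababu & Thierauf], in characteristic zero every factor of a polynomial with a path program of size $m$ has a path program of size $m^{O(1)}$. Apply this to $y-f$ and set $y=0$. If $f$ is a value function, subtracting a new parameter $y$ from the objective function reduces the claim to the case just treated. $\square$

**Remarks**

(i) Suppose that part 2 or part 3 of Theorem 5.1 held with polynomial size. Then every family of polynomials evaluated by a weak machine would have polynomial determinantal complexity. This is a uniform version of the open question whether $\mathrm{VP}=\mathrm{VBP}$.

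(ii) Valiant's conjecture that the permanent has superpolynomial determinantal complexity over $\mathbf R$ is equivalent to the statement that it is not the value function of parametric programs of polynomial size. It makes no difference whether these are linear or quadratic.

## 6 Quadratic programs for weakly parametric data

A program is **weakly parametric** if it has the form
$$\varphi(u)=\min\{\,q(x)\mid Ax\ge b(u)\,\},$$
with constant $A$, an objective function independent of $u$, and affine $b(u)$. We call it **bounded** if the feasible pairs $(u,x)$ form a polytope $\Pi$. We regard $\varphi$ as a function on the projection $\Omega$ of $\Pi$. After passing to an affine hull, we may assume that $\Omega$ has interior points.

An **envelope** on a polytope $\Omega$ is a function
$$\varphi(u)=\min\{\,q_i(u)\mid u\in P_i\,\},$$
given by finitely many polytopes $P_i$ with union $\Omega$ and polynomials $q_i$ of degree at most two. This is the form of the output of elimination. The pairs $(P_i,q_i)$ are the **pieces**.

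Consider the points near which $\varphi$ is a single polynomial. Let $\nu_+(\varphi)$ be the largest number of positive eigenvalues of its Hessian at such a point. Define $\nu_-(\varphi)$ in the same way with negative eigenvalues. By the eigenvalues of a program we mean those of the Hessian of $q$.

**Theorem 6.1 (Value functions of given inertia)** *Let $r\ge1$ and $s\ge0$, and let $\Omega$ be a polytope with interior points. A function $\varphi:\Omega\to\mathbf R$ is the value function of a bounded weakly parametric program with at most $s$ positive and at most $r$ negative eigenvalues iff $\varphi$ is a continuous envelope with $\nu_+(\varphi)\le s$ and $\nu_-(\varphi)\le r$.*

**Theorem 6.2 (Reduction of inertia)** *There is a polynomial-time algorithm with the following property. Given a bounded weakly parametric program with rational data and value function $\varphi$, and an integer $r\ge\max(1,\nu_-(\varphi))$, it computes a bounded weakly parametric program with the same value function and at most $r$ negative eigenvalues.*

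We begin with two observations on a continuous envelope $\varphi$.

First, $\varphi$ is Lipschitz, with constant $\max_i\max_{P_i}|\nabla q_i|$. Indeed, each segment in $\Omega$ splits into finitely many intervals on which $\varphi$ agrees with one piece.

Second, call a piece **essential** if the closed set $Z_i=\{u\in P_i\mid\varphi(u)=q_i(u)\}$ has interior points. The finitely many $Z_i$ cover $\Omega$, so the essential ones have dense union. This union is closed, so it is all of $\Omega$. Thus $\varphi$ is the envelope of its essential pieces. The Hessians of these pieces are exactly the ones that enter the definition of $\nu_\pm(\varphi)$.

The following lemma removes binary variables by an exact concave penalty, as in [Raghavachari]. The point here is that the penalty can share a negative square with the objective function.

**Lemma 6.3** *Let $R$ be a polytope with coordinates $u\in\Omega$, $v\in\mathbf R$, $w\in\mathbf R^s$, $t\in\mathbf R^r$, $z\in[0,1]^\ell$ and possibly others, where $r\ge1$. Put $f=v+|w|^2-|t|^2$. Suppose that for every $u\in\Omega$ the minimum of $f$ over the points of $R$ with this $u$ and with $z\in\{0,1\}^\ell$ equals $\varphi(u)$. Suppose also that $\varphi$ is $\Lambda$-Lipschitz.*

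*Then $\varphi$ is the value function of a bounded weakly parametric program with at most $s$ positive and at most $r$ negative eigenvalues. For rational data, this program can be computed in polynomial time from $\Lambda$ and inequalities for $R$.*

**Proof.** Put $d_i=\min(z_i,1-z_i)$ and $\delta=\sum_id_i$. We first find a constant $C$ such that
$$f\ge\varphi(u)-C\delta\quad\text{on }R. \tag{5}$$

Choose $C'$ such that $|f-\varphi|\le C'$ on $R$, and such that the Lipschitz constant of $f-\varphi$ times the diameter of $R$ is at most $C'$. The hyperplanes $z_i=1/2$ cut $R$ into polytopes on which $\delta$ is affine. Let $\varepsilon>0$ be a lower bound for the nonzero values of $\delta$ at their vertices.

Write a point of $R$ as a convex combination of the vertices of one of these polytopes. The vertices with $\delta>0$ have total weight $\theta\le\delta/\varepsilon$. If $\theta<1$, the normalized combination of the other vertices has $\delta=0$, so $f-\varphi\ge0$ there. Its distance from the given point is at most $\theta$ times the diameter of $R$. Hence $f-\varphi\ge-C'\theta$ at the given point, and this also holds if $\theta=1$. So (5) holds with $C=C'/\varepsilon$.

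Choose $\rho$ with $|t_1|\le\rho$ on $R$. Add the constraints of $G_\ell$ with $h=1$, and new variables $\eta_i$ with
$$|\eta_i|\le\rho z_i,\qquad |t_1-\eta_i|\le\rho(1-z_i). \tag{6}$$
These constraints allow $\eta_i=z_it_1$, and they imply $|\eta_i-z_it_1|\le2\rho d_i$.

For $M>0$ take the objective function
$$F=v+M^2L+2M\sum_i9^i\eta_i+|w|^2-(t_1+MT)^2-\sum_{j=2}^rt_j^2.$$
It has at most $s$ positive and at most $r$ negative eigenvalues. By expansion, Lemma 4.2 and (5),
$$F=f+M^2(L-T^2)+2M\sum_i9^i(\eta_i-z_it_1)\ \ge\ \varphi(u)+\big(M^2-4\rho\,9^\ell M-C\big)\delta.$$
For $M\ge4\rho\,9^\ell+C+1$ this is at least $\varphi(u)$. Equality holds at an optimal point with binary $z$, if we take $y_{ij}=z_iz_j$ and $\eta_i=z_it_1$.

For rational data, Cramer's rule bounds $\rho$, $C'$ and $1/\varepsilon$ by explicit numbers of polynomial bit length. $\square$

**Proof of Theorem 6.1.** Suppose $\varphi$ is the value function of such a program. The matrix of (3) does not depend on $u$. So each nonsingular choice of $B$ gives an affine map $x_B(u)$, which is feasible on a polytope $P_B$. By Lemma 4.3, $\varphi$ is the envelope of the pieces $(P_B,q\circ x_B)$.

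On $\Omega$ the feasible set depends Lipschitz continuously on $u$ in the Hausdorff metric [Hoffman]. Hence $\varphi$ is continuous. An affine substitution cannot increase the number of positive or of negative eigenvalues. So $\nu_+(\varphi)\le s$ and $\nu_-(\varphi)\le r$.

Conversely, let $(P_i,q_i)$, $1\le i\le\ell$, be the essential pieces of $\varphi$. Write
$$q_i=v_i+|w_i|^2-|t_i|^2$$
with affine maps $v_i,w_i,t_i$ into $\mathbf R,\mathbf R^s,\mathbf R^r$. Let $R$ be the convex hull of all points
$$(u,\,v_i(u),\,w_i(u),\,t_i(u),\,e_i),\qquad u\in P_i,\quad 1\le i\le\ell,$$
where $e_i$ is the $i$-th unit vector. The points of $R$ with binary $z$ are exactly the listed ones. So Lemma 6.3 applies. $\square$

**Proof of Theorem 6.2.** We may assume $r\le\max(1,p)$. We generate the pieces by a Boolean circuit instead of listing them.

Given $B$, one can decide in polynomial time whether (3) is nonsingular. If it is, one can compute $x_B$ and a rational diagonalization
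$$q(x_B(u))=v_B(u)+\sum_ic_i\,l_i(u)^2,$$
with affine $v_B$ and linearly independent linear forms $l_i$. Call $B$ *admissible* if (3) is nonsingular and at most $r$ of the $c_i$ are negative. By hypothesis, every essential piece comes from an admissible $B$.

For a negative $c_i$, choose an integer $K$ with $K^2>-c_i$ and write
$$c_il_i^2=(K^2+c_i)l_i^2-(Kl_i)^2.$$
A positive rational $a/b=ab/b^2$ is a sum of $O(1+\log ab)$ rational squares, by the binary expansion of $ab$. Hence we obtain in polynomial time rational affine maps $w_B,t_B$ with
$$q\circ x_B=v_B+|w_B|^2-|t_B|^2.$$
After padding with zeros, $t_B$ has $r$ coordinates and $w_B$ has a fixed polynomial number of them.

Unroll this computation into a NAND circuit whose input is the diagonal of $B$. Its outputs are the admissibility bit and the binary digits of all these maps over a common denominator $d\ge1$. Describe a polytope $R$ as follows.

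- Take a variable in $[0,1]$ for each input and each gate. These variables form $z$.
- For a gate $\gamma$ with inputs $\gamma',\gamma''$, impose $\gamma\ge1-\gamma'$, $\gamma\ge1-\gamma''$ and $\gamma\le2-\gamma'-\gamma''$. Set the admissibility bit to $1$.
- Impose $(u,x)\in\Pi$. Bound $u,x,v,w,t$ by a number $\rho$ of polynomial bit length that exceeds all values needed.
- Impose the equations $(x,v,w,t)=(x_B,v_B,w_B,t_B)(u)$, multiplied by $d$ and expanded in binary digits. Replace each product of a digit and a bounded variable as in (6).

At a point with binary $z$, the matrix $B$ is admissible, $x=x_B(u)$ is feasible, and $f=q(x)\ge\varphi(u)$. Every essential piece occurs, so the value $\varphi(u)$ is attained. The gradients of the pieces give a Lipschitz constant of polynomial bit length. Now apply Lemma 6.3. $\square$

**Remarks**

(i) Since $\nu_-(\varphi)\le p$, a bounded program with $p\ge1$ additive parameters can always be rewritten with at most $p$ negative eigenvalues.

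(ii) By Theorem 6.1, the condition $r\ge\nu_-(\varphi)$ in Theorem 6.2 is necessary. Theorem 6.2 does not minimize the number of positive eigenvalues.

## 7 Examples

**Example 1.** Let $u$ be the vector of edge weights of a graph. Edmonds' algorithm finds a matching of maximum weight by polynomially many additions, subtractions, halvings and comparisons [Edmonds]. Each comparison is a sign test on an integer linear form of polynomial bit length. The weight of the matching found is a switched form $\sum_e\beta_eu_e$.

By Theorem 3.1, there is one linear program of polynomial size, with coefficients affine in $u$, whose value is the maximum matching weight for all real $u$. If the weights may enter only the objective function of a maximization program, the optimal face at $u=0$ gives an extended formulation of the matching polytope. For complete graphs this requires exponential size [Rothvoss].

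**Example 2.** A symmetric matrix $U$ is positive semidefinite iff all coefficients of $\det(\tau I+U)$, as a polynomial in $\tau$, are nonnegative. By interpolation, these coefficients have path programs of polynomial size. So the semidefinite cone is defined by a parametric linear system of polynomial size.

**Example 3.** Consider the real $n\times2n$ matrices that have a vanishing maximal minor. A circuit can guess the columns and test one determinant for zero. So this union of $\binom{2n}{n}$ hypersurfaces is defined by a program of size $n^{O(1)}$ with objective function $x_1x_2-x_3^2$.

**Example 4.** On $[-1,1]^2$ consider
$$\varphi(u)=\min(u_1^2-u_2^2,\ u_2^2-u_1^2).$$
The two pieces are concave in orthogonal directions, and a choice between them has to be made as well. Nevertheless, by Theorem 6.1, one positive and one negative eigenvalue suffice. The function $-u_1^2-u_2^2$ requires two negative eigenvalues.

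Finally, $-|u_1|$ has $\nu_-=0$ but is not convex, so it is not the value function of a convex weakly parametric program. Hence the hypothesis $r\ge1$ cannot be dropped.

## References

[Black et al.] A. E. Black, C. Hertrich, S. Kober, G. Loho, Two linear programs are better than one, arXiv:2610.15909 (2026).

[Blum et al.] L. Blum, M. Shub, S. Smale, On a theory of computation and complexity over the real numbers, Bull. Amer. Math. Soc. 21 (1989), pp. 1–46.

[Cucker & Matamala] F. Cucker, M. Matamala, On digital nondeterminism, Math. Systems Theory 29 (1996), pp. 635–647.

[Dobkin et al.] D. Dobkin, R. J. Lipton, S. Reiss, Linear programming is log-space hard for P, Inform. Process. Lett. 8 (1979), pp. 96–97.

[Edmonds] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, J. Res. Nat. Bur. Standards 69B (1965), pp. 125–130.

[Frank & Wolfe] M. Frank, P. Wolfe, An algorithm for quadratic programming, Naval Res. Logist. Quart. 3 (1956), pp. 95–110.

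[Hempel et al.] A. B. Hempel, P. J. Goulart, J. Lygeros, Inverse parametric optimization with an application to hybrid system control, IEEE Trans. Automat. Control 60 (2015), pp. 1064–1069.

[Hoffman] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), pp. 263–265.

[Hyafil] L. Hyafil, On the parallel evaluation of multivariate polynomials, SIAM J. Comput. 8 (1979), pp. 120–123.

[Koiran] P. Koiran, A weak version of the Blum, Shub, and Smale model, J. Comput. System Sci. 54 (1997), pp. 177–189.

[Mahajan & Vinay] M. Mahajan, V. Vinay, Determinant: combinatorics, algorithms, and complexity, Chicago J. Theoret. Comput. Sci. (1997), Article 5.

[Matsui] T. Matsui, NP-hardness of linear multiplicative programming and related problems, J. Global Optim. 9 (1996), pp. 113–119.

[Meer] K. Meer, On the complexity of quadratic programming in real number models of computation, Theoret. Comput. Sci. 133 (1994), pp. 85–94.

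[Oliveira & Pudlák] M. de Oliveira Oliveira, P. Pudlák, Representations of monotone Boolean functions by linear programs, ACM Trans. Comput. Theory 11 (2019).

[Pardalos & Vavasis] P. M. Pardalos, S. A. Vavasis, Quadratic programming with one negative eigenvalue is NP-hard, J. Global Optim. 1 (1991), pp. 15–22.

[Raghavachari] M. Raghavachari, On connections between zero-one integer programming and concave programming under linear constraints, Oper. Res. 17 (1969), pp. 680–684.

[Rothvoss] T. Rothvoss, The matching polytope has exponential extension complexity, J. ACM 64 (2017), Article 41.

[Sinhababu & Thierauf] A. Sinhababu, T. Thierauf, Factorization of polynomials given by arithmetic branching programs, Comput. Complexity 30 (2021).

[Valiant 1] L. G. Valiant, Completeness classes in algebra, Proc. 11th ACM Symposium on Theory of Computing (1979), pp. 249–261.

[Valiant 2] L. G. Valiant, Reducibility by algebraic projections, Enseign. Math. 28 (1982), pp. 253–268.

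[Vavasis] S. A. Vavasis, Quadratic programming is in NP, Inform. Process. Lett. 36 (1990), pp. 73–77.

[Weispfenning] V. Weispfenning, Parametric linear and quadratic optimization by elimination, Technical Report MIP-9404, Universität Passau, 1994.
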